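# How Many Constraints Does an ILP Modulo Data Query Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic Δ of Manolios, Papavasileiou and Riedewald combines linear integer arithmetic with relational queries over tables that may contain variables. For a fixed query of rank $k$ over $n$ table cells, their reduction to quantifier-free arithmetic can produce on the order of $n^k$ constraints. We determine how far this can be improved when auxiliary integer variables are allowed and every constant counts as one symbol. The worst-case size is $\Theta(n\log n)$ for every rank $k\ge2$: each fixed query has an encoding of this size, and some queries have none smaller. The optimal encodings that we construct contain exponentially long constants. For $W$-bit values we give a second construction, an integer linear program of size $nW(\log nW)^{O(k)}$ whose only long constants are $O(k)$ powers of two of polynomial length. With these written as exponents, the program is built in near-linear time. Our bounds are unconditional. They do not improve the length of the formula when its constants are written in binary.

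## I. Introduction

Many rules about data are universal. No two rows may share a key, and no group of transactions may form a forbidden pattern. When some table cells are unknowns, such a rule becomes a constraint on them. The usual way to hand it to a solver is to write one instance for each combination of rows.

Manolios, Papavasileiou and Riedewald [1] formalize such problems in the logic Δ and reduce it to quantifier-free Linear Integer Arithmetic (QFLIA). Their reduction has size $O(n^{k+1})$, where the *rank* $k$ bounds the number of rows in scope at once. For a fixed query the size is $O(n^k)$. This growth is why they restrict their scalable procedure to the existential fragment, and their solver still expands universal queries row by row.

We ask how many linear constraints a fixed query really needs. We allow auxiliary integer variables, and we count each variable and each constant as one symbol. In this measure the exponent does not depend on the rank.

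- **Lower bound (Theorem 1).** The distinctness query of [1], which has rank 2, needs size $\Omega(n\log n)$. Without auxiliary variables, some queries of rank $k$ need size $\Omega(n^k)$.
- **Matching upper bound (Theorem 2).** Every fixed query has an encoding of size $O(n\log n)$, valid for all integer values of its variables. The constants may be exponentially long.
- **Efficient construction (Theorem 3).** For $W$-bit values, every fixed query is encoded by an integer linear program (ILP) of size $nW(\log nW)^{O(k)}$. Its only long constants are $2k+6$ powers of two, each with $(nW)^{O(k)}$ bits. The construction never enumerates a cross product.

Both upper bounds allow alternating quantifiers and inequalities that mix symbolic cells from all $k$ rows. They are the main contribution. The lower bound applies a known technique.

**Paper Structure:** Section II illustrates how one integer can replace many instances. Section III defines queries and encodings. Section IV proves the lower bounds, and Section V matches them. Section VI gives the efficient construction. Sections VII and VIII cover related work and open questions.

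## II. Motivating Example

A table `transfers` has $n$ rows $(a,b,f)$. The cells $a$ and $b$ are account numbers in $\{0,\dots,p-1\}$, where $p\le2n$. The cell $f$ is a variable, and $f=1$ means that the transfer from $a$ to $b$ is approved. We require that no sequence of $k$ approved transfers forms a closed chain. This query has rank $k$, and expanding it produces $n^k$ instances.

We can instead use the classical device of storing many counters as digits of one integer. Let $M=n^k+1$, and introduce integer variables
$$y_{0,a}=M^a,\qquad y_{t+1,b}=\sum_{(a,b,f)\in\mathtt{transfers}}(\text{if } f=1\text{ then }y_{t,a}\text{ else }0).$$
Let $w(a,b)$ count the approved chains of length $k$ from $a$ to $b$. Then
$$h:=\sum_bM^{p-1-b}\,y_{k,b}=\sum_{a,b}w(a,b)\,M^{p-1+a-b}.$$
There are fewer than $M$ chains in all, so no carries occur in base $M$. Digit $p-1$ of $h$ therefore counts the closed chains. The requirement becomes $h=M^p\alpha+\beta$ with $0\le\beta<M^{p-1}$, for fresh integers $\alpha,\beta$. The whole formula has size $O(kn)$.

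This query is special. Its join is a cycle, it has no quantifier alternation, and it does no arithmetic on symbolic cells. Our general constructions need none of these properties.

## III. Queries and Encodings

We recall the formulas and table expressions of Δ:
$$F::=T_1\le T_2\mid\exists\!\!\exists D\mid\neg F\mid F_1\vee F_2,$$
$$D::=R\mid\langle\sigma\,x:F:D\rangle\mid D_1\times D_2\mid D_1\cup D_2.$$
The formula $\exists\!\!\exists D$ says that $D$ has a row. The selection $\langle\sigma\,x:F:D\rangle$ keeps the rows $x$ of $D$ that satisfy $F$. The terms $T_i$ are integer linear expressions in free variables and in the columns of the rows in scope.

An input table $R$ has rank 1, and an inequality has rank 0. Selection and product add the ranks of their arguments. Union and disjunction take the maximum. The remaining operators preserve rank.

**Definition 1 (Query, Database).** A *query* $Q$ is a Δ formula whose input tables are table names. A *database* $\mathcal D$ assigns to each name a nonempty table of the right schema. Each cell is an integer $c$ or a term $v+c$, where $v$ is a free integer variable. We write $n\ge2$ for the number of cells. A *solution* is an integer assignment to the free variables that satisfies $Q(\mathcal D)$.

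**Definition 2 (Encoding).** An *encoding* of $Q(\mathcal D)$ is a QFLIA formula $G(x,y)$ such that the solutions are exactly the $x$ for which some integer vector $y$ satisfies $G(x,y)$. Its *size* is the number of nodes in its syntax tree, where every variable and every constant is one node.

If all constants of $\mathcal D$ are below $2^W$ in absolute value, where $W\ge1$, a *$W$-encoding* is defined in the same way for the solutions in the box $\|x\|_\infty<2^W$.

Encodings preserve the set of solutions, so they also preserve the optimum of any objective function. Unless stated otherwise, $Q$ is fixed, has rank $k\ge1$, and may affect the constants hidden by $O(\cdot)$. Logarithms are binary.

**Lemma 1 (Normal Form).** *$Q$ is equivalent to a formula with Boolean connectives and quantifiers over row numbers, of quantifier depth at most $k$, whose atoms have the form*
$$a_0+a_1(r_1)+\dots+a_t(r_t)\ge0,\qquad t\le k.\tag{1}$$
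*Here $a_0$ is a term in the free variables of $Q$, and $a_i(r)$ is a fixed linear combination of the cells in row $r$ of one table.*

*Proof.* We translate $\exists\!\!\exists D$ to $\mathrm{Ex}(D,\mathsf{true})$, where $\mathrm{Ex}(D,G)$ says that some row of $D$ satisfies $G$. Writing $F'$ for the translation of $F$, set
$$\begin{aligned}
\mathrm{Ex}(R,G)&=\exists r<|R|\ \ G(\text{row }r\text{ of }R),\\
\mathrm{Ex}(\langle\sigma\,x:F:D\rangle,G)&=\mathrm{Ex}(D,\ x\mapsto F'\wedge G(x)),\\
\mathrm{Ex}(D_1\times D_2,G)&=\mathrm{Ex}(D_1,\ x_1\mapsto\mathrm{Ex}(D_2,\ x_2\mapsto G(x_1,x_2))),\\
\mathrm{Ex}(D_1\cup D_2,G)&=\mathrm{Ex}(D_1,G)\vee\mathrm{Ex}(D_2,G).
\end{aligned}$$
By simultaneous induction, $F'$ has depth at most $\operatorname{rank}(F)$, and $\mathrm{Ex}(D,G)$ has depth at most $\operatorname{rank}(D)$ plus the depth of $G$. Grouping the terms of each inequality by row gives (1). ∎

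We call the terms $a_0$ and $a_i(r)$ the *summands*. We list them separately for each atom, position $i$ and row $r$. There are $O(n)$ summands, each of size $O(1)$.

## IV. Lower Bounds

The following is the midpoint argument of Lubin, Vielma and Zadik [2], adapted to formulas with Boolean structure.

**Lemma 2 (Midpoints).** *Let $Q(\mathcal D)$ have $d$ free variables. Let $P$ be a set of solutions such that the midpoint of two distinct members is never a solution. Then every encoding has size at least $\log|P|-d$. The same holds for $W$-encodings whose box contains $P$.*

*Proof.* Let $G$ have $a$ inequalities and $b$ auxiliary variables. Its size is at least $a+b$. Extend each member of $P$ to a model of $G$, and record the truth values of the inequalities and the parities of all variables.

Suppose two of these models have the same record. Their midpoint is integral. It gives each inequality the same truth value as they do, because a halfspace and its complement are both convex. The midpoint thus satisfies $G$, a contradiction. Hence $|P|\le2^{a+b+d}$. ∎

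**Theorem 1.** *Let $k\ge1$ and $p\ge2$.*

*(a) The rank-2 query stating that the entries of a column are distinct needs encodings of size $\Omega(n\log n)$ on a database with $n=2p$ cells.*

*(b) Some query of rank $k+1$ needs encodings of size at least $\frac n2\big(k\log\frac n{2k}-1\big)$ on a database with $n=2kp$ cells.*

*(c) If auxiliary variables are forbidden, some query of rank $k$ needs encodings of size at least $(n/k)^k$ on a database with $n=kp$ cells.*

*The queries do not depend on $p$. The same bounds hold for $W$-encodings, for some $W=O(k\log n)$.*

*Proof.* (a) Take the rows $(i,x_i)$ for $1\le i\le p$, as in Example 1 of [1]. Let $P$ consist of the permutations of $(1,\dots,p)$. Every solution in $[1,p]^p$ belongs to $P$. The members of $P$ lie on a sphere, so none is the midpoint of two others. Lemma 2 gives the bound $\log p!-p$.

(b) We use a set in the style of Behrend [3]. Let $L=4p^3$, and define one-column tables
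$$A_i=\{(a+2pa^2)L^{i-1}:0\le a<p\},\qquad 1\le i\le k.$$
The set $S=A_1+\dots+A_k$ has $p^k$ elements. Suppose that $s+s'=2s''$ with $s,s',s''\in S$. There are no carries in base $L$, so in each position
$$(a+a')+2p(a^2+a'^2)=2a''+2p\cdot2a''^2.$$
Reducing modulo $2p$ gives $a+a'=2a''$. Then $a^2+a'^2=2a''^2$, which forces $a=a'$. Hence $s=s'$.

Let a table $X$ contain $kp$ distinct variables. The query says that every row of $X$ equals the sum of the cells in some row of $A_1\times\dots\times A_k$. It has rank $k+1$, and its solution set is $S^{kp}$. Lemma 2 applies to this whole set and gives the bound $kp(k\log p-1)$.

(c) Use the tables $A_i$ and the query $x\notin S$, with one free variable $x$. The set $S$ contains no three consecutive integers. The truth value of the query therefore changes at least $p^k$ times as $x$ increases. An inequality in $x$ alone changes its truth value at most once.

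All numbers used above have $O(k\log n)$ bits. ∎

## V. Encodings of Optimal Size

The truth of a query depends only on the signs of the $O(n^k)$ sums in (1). We show that $O(n\log n)$ bits determine all of these signs, and that a formula of the same size can check those bits.

### A. Sign Certificates

Let $\nu$ be the number of summands, and let $\kappa=k+1$. Let $H$ be the set of nonzero vectors in $\{-1,0,1\}^\nu$ with at most $\kappa$ nonzero entries. If $z\in\mathbb Z^\nu$ lists the values of the summands, every instance of (1) reads $h\cdot z\ge0$ for some $h\in H$.

Put $q=4\nu^2$ and $\rho=1+1/q$. Let $\Gamma=2^\gamma-1$, where $\gamma$ is the least integer for which
$$\rho^\Gamma\ge8\nu\kappa^{2\nu}.$$
Since $\rho^q\ge2$, we have $\gamma=O(\log\kappa\nu)$.

**Definition 3 (Certificate).** A *certificate* consists of vectors $h_1,\dots,h_\nu\in H$, bits $e_1,\dots,e_\nu$, and integers $g_1,\dots,g_{\nu-1}\in[0,\Gamma]$. A vector $z$ *fits* it if the numbers $y_j=h_j\cdot z$ satisfy the following conditions.

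1. If $e_j=0$ then $y_j=0$, and if $e_j=1$ then $y_j>0$.
2. If $j<\nu$ and $e_j=1$, then $y_{j+1}\ge\rho^{g_j}y_j$. If also $g_j<\Gamma$, then $y_{j+1}\le\rho^{g_j+1}y_j$.

**Lemma 3 (Certificates Determine Signs).** *Every $z\in\mathbb Z^\nu$ fits a certificate with the following property: if $z'$ also fits it, then $h\cdot z'$ and $h\cdot z$ have the same sign for all $h\in H$.*

*Proof.* Let $H_0$ and $H_+$ consist of the $h\in H$ with $h\cdot z=0$ and $h\cdot z>0$, respectively. Choose a basis $h_1,\dots,h_s\in H_0$ of the span of $H_0$. Because $H$ contains the unit vectors and their negatives, this basis can be completed to a basis of $\mathbb R^\nu$ by vectors of $H_+$. Choose a completion that maximizes
$$\frac{|\det(h_1,\dots,h_\nu)|}{\prod_{j>s}y_j},\qquad\text{where } y_j=h_j\cdot z.\tag{2}$$
Order it so that $y_{s+1}\le\dots\le y_\nu$. Set $e_j=1$ exactly for $j>s$. For $s<j<\nu$, set $g_j=\min(\Gamma,\lfloor\log_\rho(y_{j+1}/y_j)\rfloor)$, and set the other $g_j$ to 0. Then $z$ fits this certificate.

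Let $z'$ fit it too, and write $y'_j=h_j\cdot z'$. By condition 1, every $h\in H_0$ vanishes on $z'$. Since $H=-H$, it remains to prove that $h\cdot z'>0$ for each $h\in H_+$.

Write $h=\sum_j\alpha_jh_j$. A determinant with rows in $H$ is an integer of absolute value at most $\kappa^\nu$. By Cramer's rule, every nonzero $\alpha_j$ satisfies
$$\kappa^{-\nu}\le|\alpha_j|\le\kappa^\nu.$$
For $j>s$, replacing $h_j$ by $h$ multiplies (2) by $|\alpha_j|y_j/(h\cdot z)$. Maximality therefore gives
$$|\alpha_j|\,y_j\le h\cdot z.\tag{3}$$

Cut the sequence $s+1,\dots,\nu$ into blocks, with a cut after each $j$ that has $g_j=\Gamma$. Let $J$ be the last block that contains an index $j$ with $\alpha_j\ne0$. Such a block exists because $h\cdot z>0$. Put
$$b=\min J,\qquad\mu=\max_{j\in J}|\alpha_j|y_j,\qquad\theta=y'_b/y_b>0.$$
By (3), $\kappa^{-\nu}y_b\le\mu\le h\cdot z$.

For $j<b$, conditions 1 and 2 give $0\le y_j\le\rho^{-\Gamma}y_b$ and $0\le y'_j/\theta\le\rho^{-\Gamma}y_b$. Hence
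$$\sum_{j<b}|\alpha_j|\,|y'_j/\theta-y_j|\le\nu\kappa^\nu\rho^{-\Gamma}y_b\le\mu/8.$$
Inside $J$, consecutive ratios of $y'$ and of $y$ agree within a factor $\rho$. So for $j\in J$,
$$|y'_j/\theta-y_j|\le(\rho^\nu-1)y_j\le y_j/(2\nu).$$
The coefficients after $J$ are zero. Altogether,
$$|h\cdot z'/\theta-h\cdot z|\le\mu/8+\mu/2<h\cdot z,$$
and so $h\cdot z'>0$. ∎

### B. The Encoding

**Fact 1 (Permutation Networks [4]).** *For every power of two $p$, there is an acyclic network of $O(p\log p)$ switches that realizes every permutation of its $p$ inputs. Each switch either passes or swaps two values.*

**Theorem 2.** *For every fixed query $Q$ and every database $\mathcal D$ with $n$ cells, $Q(\mathcal D)$ has an encoding of size $O(n\log n)$. The constants that it introduces have $2^{O(n\log n)}$ bits.*

*Proof.* The encoding equates auxiliary variables $z_1,\dots,z_\nu$ with the summands. It also has a vector $c$ of auxiliary 0/1 variables, which we call *control bits*. The rest of it has three parts.

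*Selecting the sums.* Let $p$ be the least power of two with $p\ge3\kappa\nu$. Take as inputs the values $z_i$ and $-z_i$, padded with zeros to length $p$. Pass them through a permutation network, then a copying stage, then a second permutation network. In the copying stage, each position either keeps its value or takes the new value of its left neighbor. One control bit governs each switch and each copying choice.

This arrangement can deliver any list of $p$ inputs, with repetitions. The first network puts each requested input at the start of an interval whose length is its multiplicity. Copying fills the intervals, and the second network orders the result.

Define $y_1,\dots,y_\nu$ as the sums of $\nu$ disjoint groups of $\kappa$ outputs. For any $h_1,\dots,h_\nu\in H$, some setting of the control bits makes $y_j=h_j\cdot z$ for all $j$ and all $z$. This part has size $O(\kappa\nu\log\kappa\nu)$.

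*Checking the certificate.* The bits $e_j$ and the $\gamma$ binary digits of each $g_j$ are further control bits. Condition 1 is a QFLIA formula as it stands. For condition 2, compute
$$u=(q+1)^{g_j}y_j,\qquad u'=q^{g_j}y_{j+1}$$
in $\gamma$ steps. Step $i$ multiplies the two values by the constants $(q+1)^{2^i}$ and $q^{2^i}$, respectively, if digit $i$ of $g_j$ is 1. The two inequalities of condition 2 become $u\le u'$ and $qu'\le(q+1)u$. This part has size $O(\nu\gamma)$.

*Looking up the answer.* Call a setting of the control bits $c_0,\dots,c_{L-1}$ *accepting* if every $z\in\mathbb Z^\nu$ that passes the checks under this setting makes the formula of Lemma 1 true. Here $L=O(\kappa\nu\log\kappa\nu)$. Let $\Lambda$ be the integer whose binary digit in position $\sum_ic_i2^i$ is 1 exactly for the accepting settings. Impose
$$\Lambda_0=\Lambda,\qquad\Lambda_{i+1}=\begin{cases}\Lambda_i&\text{if }c_i=0,\\ \lfloor\Lambda_i/2^{2^i}\rfloor&\text{if }c_i=1,\end{cases}\qquad\Lambda_L\text{ is odd}.$$
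Division by a constant takes two linear inequalities, and oddness takes one auxiliary variable. This part has size $O(L)$, and it holds exactly when $c$ is accepting.

Every model of the encoding gives a solution, by the definition of an accepting setting. Conversely, given a solution, let the control bits describe the certificate of Lemma 3. Every vector that passes the checks then gives all instances of (1) the same truth values as the solution does. The setting is therefore accepting.

The total size is $O(n)+O(\kappa\nu\log\kappa\nu)=O(n\log n)$. Every new constant has $2^{O(L)}$ bits. ∎

For the queries of Theorem 1(b), we have $\nu=2n+2$, and each summand is zero or a signed cell. The construction then has size $O(kn\log n)$ with an absolute constant. For $n\ge16k^2$, the bounds on these queries thus match in their dependence on $k$ as well.

## VI. Encodings in Near-Linear Time

Theorem 2 stores the answers to the query in the constant $\Lambda$. We now let the constraints themselves evaluate the query, so that the long constants serve only as number bases. Throughout this section $N=nW$, and $\tilde O(\cdot)$ hides a factor $(\log N)^{O(k)}$.

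### A. From Arithmetic to Bits

An *array* has zero, one or two dimensions, and each of its entries is 0, 1 or a 0/1 variable. A *read* has the form $A[\,]$, $A[X]$ or $A[X,Y]$, where $X$ and $Y$ are distinct indices whose ranges are the dimensions of $A$. All ranges start at 0.

**Lemma 4 (Bit Form).** *In time $\tilde O(N)$ one can construct:*

- *a linear system of size $O(N)$ that confines $x$ to the box and uniquely determines from $x$ its auxiliary variables, some of which are 0/1 variables;*
- *a sentence $\Psi$, built by $\neg$, $\wedge$ and $\exists$ from reads of arrays over these 0/1 variables, that is true exactly when $x$ is a solution.*

*The sentence has length $O(\log N)$ and quantifier depth at most $k+2$. All ranges and arrays have size $O(N)$.*

*Proof.* Choose $w=W+O(1)$, with $w\ge2$, so that on the box all summands and all left sides of (1) lie in $[-2^{w-1},2^{w-1})$. For each summand $a$, introduce its two's complement bits $u_j$ by
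$$v_{w-1}=-u_{w-1},\qquad v_j=2v_{j+1}+u_j\ \ (j<w-1),\qquad v_0=a,\qquad 0\le u_j\le1.$$
An atom (1) holds exactly when bit $w-1$ of its sum modulo $2^w$ is 0.

Replacing three numbers by their bitwise exclusive-or and twice their bitwise majority preserves their sum modulo $2^w$. At most $k-1$ such steps, with padding by zero if needed, leave two numbers $\alpha,\beta$. Their bits $\alpha_j,\beta_j$ are fixed Boolean functions of bits $j,j-1,\dots,j-k+1$ of the summands, where bits in negative positions are 0.

For each atom, summand position and shift, we place these bits in an array indexed by the row and by $j<w-1$. The term $a_0$ needs no row index, and separate arrays serve $j=w-1$. Bit $w-1$ of $\alpha+\beta$ is then
$$\alpha_{w-1}\oplus\beta_{w-1}\oplus\exists j\,\big(\alpha_j\wedge\beta_j\wedge\forall j'\,(j'>j\to\alpha_{j'}\vee\beta_{j'})\big),$$
where $j$ and $j'$ range below $w-1$. The comparison $j'>j$ is a formula of length $O(\log w)$ in the binary digits of $j$ and $j'$, which are reads of constant arrays. Substituting into Lemma 1 gives $\Psi$. ∎

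### B. From Quantifiers to Sums

Let $m=O(N)$ be a power of two that is at least $4|\Psi|$ and at least the size of every range and array.

**Definition 4 (Program).** A *program* is one of the following:

- a constant in $\{-2,\dots,3\}$;
- a read of an array with at most $m$ entries;
- a *sum* $\sum_{0\le X<\mu}P$, where $P$ is a program and $1\le\mu\le m$;
- a *network*, which is a directed acyclic graph with one source, one sink distinct from it, and a program on every edge. Its value is the sum, over all source-to-sink paths, of the product of the edge values.

Programs are evaluated over $\mathbb Z$. The *length* $|P|$ is one plus the total length of the immediate subprograms. The *depth* is the nesting depth of sums. A program is *closed* if every index is bound by a sum.

Networks express addition (parallel edges), multiplication (edges in series), and entries of matrix products (layered graphs).

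The next lemma combines the Razborov–Smolensky approximation [5], [6], a powering test as in [7], and modulus amplification [8], [9]. Put $K=k+2$ and $\ell=(K+1)\log m$.

**Lemma 5 (Arithmetization).** *In time $\tilde O(N)$ one can construct a closed program $P_0$, of depth at most $2K+1$ and length $(\log N)^{O(k)}$, such that for all values of the 0/1 variables,*
$$\Psi\text{ is true}\iff(P_0\bmod2^{\ell+1})\ge2^{\ell-1}.$$

*Proof.* An irreducible polynomial of degree $\ell$ over $\mathrm{GF}(2)$ can be found deterministically in time polynomial in $\ell$ [10]. It gives a basis of $\mathrm{GF}(2^\ell)$ whose first element is 1. A *seed* $s\in\mathrm{GF}(2^\ell)$ is specified by $K+1$ indices of range $m$. Its coordinates $s_1,\dots,s_\ell$ are their binary digits, so they are reads of constant arrays.

For an index $r<m$ with binary digits $r_j$,
$$s^r=\prod_{j<\log m}\big(1+r_j(1+s^{2^j})\big),$$
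with the convention $0^0=1$. Squaring is linear over $\mathrm{GF}(2)$. Multiplication by the $j$th factor therefore has a matrix $I+r_j(I+\sum_as_aC_{j,a})$, where the $C_{j,a}$ are constant 0/1 matrices. Multiply these matrices over $\mathbb Z$, and let $E_i(s,r)$ be entry $(i,1)$ of the product. Then $E_i$ is a program of depth 0 and length $O(\ell^4)$. It is congruent modulo 2 to coordinate $i$ of $s^r$.

Translate each subformula $\varphi$ of $\Psi$ to a program $\langle\varphi\rangle$. Reads are unchanged, and
$$\langle\neg\varphi\rangle=1-\langle\varphi\rangle,\qquad\langle\varphi\wedge\psi\rangle=\langle\varphi\rangle\langle\psi\rangle,$$
$$\langle\exists r\,\varphi\rangle=1-\prod_{i=1}^{\ell}\Big(1-\sum_rE_i(s,r)\langle\varphi\rangle\Big).$$
The program $\langle\Psi\rangle$ has depth at most $K$ and length $|\Psi|\,\ell^{O(K)}$.

Fix the values of the 0/1 variables. Call $s$ *good* if $\sum_{r:\varphi(r)}s^r\ne0$ for every subformula $\exists r\,\varphi$ and every value of the enclosing indices that makes this subformula true. This involves at most $|\Psi|m^{K-1}$ nonzero polynomials in $s$, each of degree below $m$. Hence at most $|\Psi|m^K\le2^\ell/4$ seeds are not good.

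For a good seed, every $\langle\varphi\rangle$ is congruent modulo 2 to the truth value of $\varphi$. This follows by induction. In the quantifier step, the $\ell$ inner sums reduce modulo 2 to the coordinates of $\sum_{r:\varphi(r)}s^r$.

Finally, let $f(y)=y\cdot y\cdot(3-2y)$, so that $1-f(y)=(y-1)^2(2y+1)$. If $y\equiv b\pmod{2^a}$ with $b\in\{0,1\}$, then $f(y)\equiv b\pmod{2^{2a}}$. Apply $f$ to $\langle\Psi\rangle$ a total of $\lceil\log(\ell+1)\rceil$ times, which multiplies the length by $O(\ell^2)$. Let $P_0$ be the sum of the result over the $K+1$ seed indices.

Then $P_0\bmod2^{\ell+1}$ is the number of seeds for which $\langle\Psi\rangle$ is odd. This number is at least $\frac34 2^\ell$ if $\Psi$ is true, and at most $\frac14 2^\ell$ otherwise. ∎

### C. From Sums to Linear Constraints

Expanding the sums of $P_0$ would bring back the cross product. Instead, we evaluate the body of each sum once, at a very large value of its index, and recover the individual terms as remainders. To avoid products of variables, we build for each subprogram a linear system that multiplies a given integer by its value.

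**Lemma 6 (Packing).** *Let $P_0$ be a closed program of depth at most $\tau$, and let $\delta=m|P_0|$. Let $B_0$ be the least power of two with $B_0\ge\delta$, and let $B_{t+1}=B_t^{4\delta}$. There is a system of linear constraints of size $O(\delta|P_0|)$ such that:*

- *for all values of the 0/1 variables, it has exactly one integer solution, in which a designated variable equals $P_0$;*
- *apart from $B_1,\dots,B_{\tau+1}$, its constants have $O(\log\delta)$ bits.*

*Proof.* Fix the values of the 0/1 variables. The system that we construct will not depend on them.

*Polynomial extension.* For an index of range $\mu$, let
$$L_i(X)=\prod_{j<\mu,\ j\ne i}\frac{X-j}{i-j},\qquad 0\le i<\mu.$$
Replace each read $A[X]$ by $\sum_iA[i]L_i(X)$. Replace $A[X,Y]$ by $\sum_{i,j}A[i,j]L_i(X)L_j(Y)$, using the appropriate range for each index.

A subprogram $P$ that lies under $t$ sums becomes a polynomial $\hat P(X_1,\dots,X_t)$, where $X_i$ is the index of the $i$th enclosing sum from the outside. This polynomial agrees with $P$ when the indices are in range. Its degree in each variable is at most $m|P|\le\delta$.

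A univariate polynomial of degree at most $e$ that is integral at $0,\dots,e$ is an integer combination of $\binom X0,\dots,\binom Xe$. It is therefore integral on all of $\mathbb Z$, and multiplying it by $e!$ makes its coefficients integers. In particular, each $L_i$, and hence each $\hat P$, is integral at integer points.

*Magnitudes.* For $R\ge m$ and $b\in[0,R]^t$, we claim that
$$1+|\hat P(b)|\le R^{2m|P|}.\tag{4}$$
This is clear for constants. For reads, $|L_i|\le R^{m-1}$ on $[0,R]$, so $|\hat P(b)|\le mR^{2m-2}$. A sum has at most $m$ terms, so (4) follows by induction. For a network with edge programs $P_e$, distinct paths are distinct nonempty sets of edges, so $1+|\hat P|\le\prod_e(1+|\hat P_e|)$. This proves (4).

*Gadgets.* For each subprogram $P$ under $t$ sums, we build a system with an input variable $z$ and an output variable $z'$. Whenever $z$ is an integer with
$$|z|\le B_t^{\,2\delta-2m|P|},\tag{5}$$
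the system will have exactly one integer solution, and in that solution $z'=z\,\hat P(B_1,\dots,B_t)$. The lemma follows by taking $P=P_0$, $t=0$ and $z=1$.

**Constant $c$.** Impose $z'=cz$.

**Read.** Consider $A[X_a]$, where $X_a$ has range $\mu$, and put $B=B_a$. Introduce $y_0,\dots,y_{\mu-1}$ with
$$\sum_iy_i=z,\qquad(i+1)(B-i-1)\,y_{i+1}=-(\mu-1-i)(B-i)\,y_i\quad(0\le i<\mu-1).$$
The numbers $L_i(B)$ satisfy this recurrence and sum to 1. Since $B\ge\mu$, the recurrence determines all $y_i$ from $y_0$. The unique solution is therefore $y_i=zL_i(B)$, which is integral. Naming each product $By_i$ by a variable leaves $B$ as the only long constant.

For a read with two indices, apply the same construction to each $y_i$, using the second index. For a read with no index, use $z$ itself. In every case we obtain one variable $y$ for each array entry $u$, and we need $z'$ to be the sum of the products $uy$.

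By (5), $|y|\le B_t^{2\delta}\le B_{t+1}$. Thus $v=uy$ is equivalent to the linear constraints
$$|v|\le B_{t+1}u,\qquad|v-y|\le B_{t+1}(1-u).$$
The gadget has size $O(m)$.

**Network.** Give each vertex $v$ a variable $z_v$, with $z$ at the source and $z'$ at the sink. Feed $z_v$ to the gadget of every edge leaving $v$. At each vertex other than the source, equate $z_v$ with the sum of the outputs of the incoming edges.

By induction in topological order, $z_v$ is $z$ times the total value of the paths from the source to $v$. These paths avoid any edge $e$ that leaves $v$. By (4) and (5),
$$|z_v|\le|z|\prod_{e'\ne e}\big(1+|\hat P_{e'}(B_1,\dots,B_t)|\big)\le B_t^{\,2\delta-2m|P_e|}.$$
So the gadget of $e$ receives an input that satisfies (5), as the induction requires.

**Sum.** Let $P=\sum_{X_{t+1}<\mu}P'$, put $B=B_{t+1}$, and define
$$g(X)=z\,\hat P'(B_1,\dots,B_t,X).$$
Condition (5) for $P$ implies (5) for $P'$ at level $t+1$. A single copy of the gadget of $P'$ therefore produces $w=g(B)$. For each $r<\mu$, introduce integers $q_r,y_r$ with
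$$\delta!\,w=(B-r)q_r+y_r,\qquad-B<4y_r<B.\tag{6}$$
The polynomial $\delta!\,g$ has integer coefficients, so $\delta!\,w\equiv\delta!\,g(r)\pmod{B-r}$. Moreover, (4) with $R=B_t$ gives
$$|\delta!\,g(r)|\le B_t^{\delta}\cdot B_t^{2\delta}<B/4.$$
Hence $y_r=\delta!\,g(r)$ solves (6). It is the only solution, because $B-r\ge B/2$. We complete the gadget with
$$\delta!\,z'=\sum_{r<\mu}y_r.$$
The products $\delta!\,w$ and $\delta!\,z'$ are each defined once, by a chain of equations with coefficients $2,\dots,\delta$. We write $(B-r)q_r$ as $Bq_r-rq_r$. The added size is $O(\delta)$.

Every subprogram receives one gadget and accounts for size $O(\delta)$, so the total is $O(\delta|P_0|)$. ∎

### D. The Reduction

**Theorem 3.** *Let $Q$ be a fixed query of rank $k$. Let $\mathcal D$ have $n$ cells and constants below $2^W$ in absolute value, and put $N=nW$. Then $Q(\mathcal D)$ has a $W$-encoding with the following properties.*

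*(a) It is a conjunction of linear constraints of total size $\tilde O(N)$.*

*(b) Each solution in the box extends uniquely to the auxiliary variables.*

*(c) Its constants have $O(W+\log n)$ bits, except for at most $2k+6$ distinct powers of two, whose exponents are $\tilde O(N^{2k+6})$.*

*(d) With these powers written as exponents, it can be constructed deterministically in time $\tilde O(N)$.*

*Proof.* Apply Lemmas 4, 5 and 6 in turn, with $\tau=2k+5$ and $\delta=\tilde O(N)$. Let $V$ be the variable that equals $P_0$, and add
$$V=2^{\ell+1}y+c,\qquad2^{\ell-1}\le c<2^{\ell+1}.$$
The three lemmas give correctness, (a) and (b). For (c), note that $\log B_t=(4\delta)^t\log B_0$ and $t\le2k+6$.

For (d), the system is written in one traversal of $P_0$. Apart from $O(n)$ constants of $O(W)$ bits, each of its symbols takes $O(\log N)$ bits in exponent notation. ∎

If only satisfiability matters, the bounds on the variables can be dropped.

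**Fact 2 (Small Solutions [11, Theorem 17.1]).** *Suppose that an integral system $Ax\le b$ in $d$ variables has an integer solution. Then it has one with $\|x\|_\infty\le(d+1)\Theta$, where $\Theta$ is the largest absolute value of a subdeterminant of $[A\ b]$.*

**Corollary 1.** *Let $Q$ be fixed, and let $\mathcal D$ have $n$ cells and constants of at most $W_0$ bits. In polynomial time, one can construct an ILP of size $\tilde O(n(n+W_0))$ that is feasible exactly when $Q(\mathcal D)$ is satisfiable over $\mathbb Z$.*

*Proof.* Given a solution, require every instance of (1) to keep its truth value. This gives an integral system in $O(n)$ variables, all of whose integer points are solutions. Each row of its matrix has $\ell_1$-norm $O(1)$, and each right side is $O(2^{W_0})$ in absolute value. Thus $\Theta\le2^{W_0+O(n)}$.

By Fact 2, it suffices to apply Theorem 3 with $W=W_0+O(n)$. Writing the constants in binary takes polynomial time. ∎

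### E. Discussion

In Theorem 3, the rank affects the number of constraints only through constant and polylogarithmic factors. Its main effect is on the precision of the arithmetic. A solver may have to handle integers with $N^{O(k)}$ bits, so we claim no gain in solving time.

We also do not determine the least binary length of an encoding. Lower bounds in that measure are tied to circuit complexity. A Boolean circuit of size $S$ that evaluates the query on $W$-bit values yields, gate by gate, a $W$-encoding of $O((S+N)\log(S+N))$ bits. A lower bound of $N^{1+\varepsilon}$ bits would therefore be a superlinear circuit lower bound for a polynomial-time problem.

## VII. Related Work

Several methods improve on full expansion when a query has suitable structure. They include bounded-variable evaluation [12] and circuits for conjunctive queries [13]. Their exponents depend on the query, but they need no long constants. Body-decoupled grounding [14] makes the exponent depend only on predicate arities, by translating into the harder formalism of disjunctive logic programs. We know of no earlier translation of all fixed Δ queries into QFLIA whose exponent is independent of the query.

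Lemma 2 adapts the midpoint lemma of [2]. Goemans [15] proved a related $\Theta(n\log n)$ bound for linear programming formulations of the permutahedron, using sorting networks for the upper bound. That result concerns one convex set and continuous auxiliary variables.

The closest precedent for Lemma 3 is the work of Kane, Lovett and Moran [16], whose linear decision trees for $k$-SUM have depth $O(n\log^2n)$ for fixed $k$. We need only a certificate, which the encoding can guess. Our basis is a barycentric spanner [17] of the normalized sums. Separating scales to preserve signs is in the spirit of Frank and Tardos [18]. Networks that route with repetitions are classical [19]. Kratsch [20] stores many bits in one ILP coefficient and extracts them with few variables, which is the idea behind the lookup in Theorem 2.

Unit-cost arithmetic on long integers has long been known to be powerful [21]. Lürwer-Brüggemeier and Ziegler [22] survey and extend such algorithms, including methods of Mansour, Schieber and Tiwari and of Bshouty that recover the values of a polynomial from its value at one large point. These algorithms multiply or divide by computed values, or use bitwise operations, and QFLIA offers none of these as primitives. Lemma 6 uses the same recovery idea within linear constraints. Its treatment of sums resembles the sum-check protocol [23], with a large constant in place of each random challenge.

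## VIII. Conclusions and Future Work

With auxiliary integer variables and constants of unit size, the worst-case encoding size of a fixed Δ query is $\Theta(n\log n)$ at every rank from two on. For $W$-bit values, size $\tilde O(nW)$ is achieved by an explicit ILP whose only long constants are a few powers of two of polynomial length.

Three questions remain open:

- (a) Can near-linear size and constants of polynomial length be achieved together for unbounded variables, where Corollary 1 is quadratic?
- (b) With constants of polynomial length, must the power of the logarithm grow with the rank?
- (c) Which queries have near-linear encodings whose constants have only logarithmically many bits?
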